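# Randomized Repayment for Intrinsic Motivation

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic motivation (IM) helps agents explore, but it can change which policies are optimal. Potential-Based Intrinsic Motivation (PBIM) prevents this by editing one reward in each episode of length $N$. Its guarantee excludes rewards that depend on future actions, and the edited reward can grow like $\gamma^{-N}$. We introduce *Stochastically Repaid Intrinsic Motivation* (SRIM), which needs no model or critic. It preserves optimality for future-dependent rewards with one edit per episode, of size at most $N-1$ times the largest intrinsic reward. We prove that this size is exactly optimal, and that a deterministic conversion of such rewards can be forced to edit every step. We also show that tabular Q-learning can converge to a suboptimal policy under PBIM. An adaptive form of SRIM guarantees convergence to the optimal values for every bounded IM, using a number of edits for which we give matching lower bounds.

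## 1 Introduction

When extrinsic rewards are sparse, reinforcement learning agents are often given intrinsic rewards for novelty, surprise or control. An agent can learn to collect these rewards instead of solving its task, as in the "noisy TV" problem [18].

Forbes et al. [1] proposed PBIM as a remedy. The agent receives the intrinsic reward unchanged until the last step of an episode, and then repays it with interest. Their Theorem 2 states that this preserves the set of optimal policies, provided that no intrinsic reward depends on a later action. They leave future-dependent rewards open.

The theorem has two further limits. The repayment is exponential in the episode length. The guarantee also concerns values conditioned on the whole history, which a learner indexed by states does not estimate. We address all three limits, and contribute:

1. **A conversion that preserves optimality for future-dependent rewards, with finite or infinite horizons, and without value functions** (Theorem 1). It contains PBIM as a special case.

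2. **The exact trade-off between the number of edits and their size** (Theorem 2). With one edit per $L$ steps, the best size is $L-1$. For deterministic conversions it is $\sum_{j=1}^{L-1}\gamma^{-j}$ under the assumption of [1], and no size suffices without that assumption. The lower bounds allow full knowledge of the environment.

3. **A guarantee for Q-learning itself, with matching lower bounds** (Theorems 3 and 4). The influence of any bounded IM on the learned table stays within a prescribed tolerance on every run. Slightly more than $\log n$ edits in $n$ visits to a state-action pair are necessary and sufficient to make this influence vanish at step size $1/n$. Decaying count-based bonuses can be left entirely unedited with high probability.

## 2 Related Work

We first discuss methods for preserving optimality, and then the intrinsic rewards to which they are applied.

### 2.1 Potential-Based Reward Shaping

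Let $M=(S,A,T,\gamma,R)$ be a Markov decision process (MDP) with $\gamma\in(0,1]$. Ng et al. [4] showed that adding $\gamma\Phi(s')-\Phi(s)$ to $R$ preserves optimal policies. Devlin and Kudenko [5] allowed $\Phi$ to vary with time. Grześ [6] treated episodes by setting the terminal potential to zero.

A *conversion* replaces an intrinsic reward $F_t$ by some $F'_t$, and $M'$ denotes the environment with reward $R_t+F'_t$. We say that step $t$ is *edited* if $F'_t\ne F_t$, and then call $F'_t$ a *repayment*. We call $F$ *future-agnostic* if each $F_t$ is determined by the end of step $t$. PBIM [1] is the conversion

$$F'_t=F_t\quad(t<N-1),\qquad F'_{N-1}=-\sum_{n=0}^{N-2}\gamma^{\,n+1-N}F_n. \tag{1}$$

Generalized Reward Matching (GRM) [2] allows other repayment schedules. It still requires a future-agnostic $F$, and a delay of $d$ steps costs a factor $\gamma^{-d}$.

The closest work to ours is Action-Dependent Optimality-Preserving Shaping (ADOPS) [3], which was motivated by the poor performance of these methods on long episodes. ADOPS also drops the future-agnostic and episodic assumptions. Its proofs use exact extrinsic and intrinsic value functions, and its practical version assumes that training converges only to "stable" policies. We need neither hypothesis, and we also control the number of edits.

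Behboudian et al. [7] instead anneal the shaping reward to zero. Lidayan et al. [8] characterize safe pseudo-rewards as potentials on Bayes-adaptive states, and show that bounded monotone potentials eventually preserve approximate optimality. A recent survey [10] notes how little invariance theorems say about bootstrapped learners under changing rewards.

Several of our tools come from elsewhere. The harmlessness of conditionally mean-zero reward changes underlies $S'$-redistribution [11] and martingale penalties [12]. Our reweighting is that of Horvitz and Thompson [13]. Lemma 1 is a variant of the necessity results in [4, 8, 9]. Lemma 2 uses the noise decomposition of Tsitsiklis [15]. Setting a sampling probability by the distance to a barrier is an idea from online row sampling [14].

### 2.2 Intrinsic Motivation

Count-based bonuses [16] and prediction errors [17] are future-agnostic. Some count-based bonuses provably make Q-learning explore efficiently [20], so a conversion should disturb them as little as possible. Prediction errors may never decay when the environment is stochastic [18]. Empowerment [19] is the example given in [1] of a reward that depends on later actions. Our results cover all three kinds.

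## 3 Main Results

Section 3.1 defines SRIM and proves that it preserves optimality. We then study two schedules for its repayments, a constant one in Section 3.2 and an adaptive one in Section 3.3.

### 3.1 Extending the Guarantee to Future-Dependent Rewards

Let $h_t$ be everything the agent has observed before choosing $a_t$. It may include earlier episodes and any converted rewards already issued. The episode length $N$ may be random or infinite, and $h_t$ determines whether $t<N$. Define

$$Q^\pi_{M',t}=\mathbb E\Big[\sum_{n=t}^{N-1}\gamma^{n-t}(R_n+F'_n)\,\Big|\,h_t,a_t\Big],$$

where later actions follow $\pi$. Define $Q^\pi_{M,t}$ in the same way without $F'$.

A policy is *optimal* if it maximizes the expected remaining return at every history. Our lower bounds use only the consequence that an optimal policy selects maximizers of its own Q-function, which is the criterion used in [1].

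Let $\Phi_t$ be any potential determined by $h_t$, with $\Phi_N=0$ when $N$ is finite, and put $\mu_t=\gamma\Phi_{t+1}-\Phi_t$. Potential-based methods set $F'_t=\mu_t$. Since Q-functions are expectations, this equality only needs to hold on average. We therefore toss a coin $\xi_t\in\{0,1\}$ with success probability $p_t$, and define SRIM by

$$F'_t=F_t-\frac{\xi_t}{p_t}\,(F_t-\mu_t). \tag{2}$$

We require $p_t>0$ unless $F_t=\mu_t$, in which case $F'_t=F_t$. The assumption of [1] on $F$ is replaced by one on the coins.

**Assumption 1.** For each $t$ there is a $\sigma$-field $\mathcal G_t$ that determines $h_t,a_t,F_t,\mu_t$ and $p_t$, and for which $\Pr(\xi_t=1\mid\mathcal G_t)=p_t$.

This is arranged by waiting until $F_t$ is known and then tossing a fresh coin. For a future-dependent reward, that may be the end of the episode.

**Theorem 1 (SRIM Preserves Optimality).** *Suppose Assumption 1 holds and, for all $\pi,h_t,a_t$,*

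$$\mathbb E\Big[\sum_{n=t}^{N-1}\gamma^{n-t}\big(|R_n|+|F_n|+|\Phi_n|\big)\,\Big|\,h_t,a_t\Big]<\infty .$$

*Then $Q^\pi_{M',t}=Q^\pi_{M,t}-\Phi_t$ for every policy $\pi$, however $F$ depends on the future. In particular, $M$ and $M'$ have the same optimal policies.*

*Proof.* On the event $n<N$, Equation 2 gives

$$\mathbb E[F'_n\mid\mathcal G_n]=\mu_n,\qquad \mathbb E\big[|F'_n|\mid\mathcal G_n\big]\le 2|F_n|+|\mu_n|.$$

The second relation lets us exchange sums and expectations. For $n\ge t$, the $\sigma$-field $\mathcal G_n$ determines $h_t$, $a_t$ and the event $n<N$. The tower property therefore gives

$$Q^\pi_{M',t}-Q^\pi_{M,t}=\mathbb E\Big[\sum_{n=t}^{N-1}\gamma^{n-t}(\gamma\Phi_{n+1}-\Phi_n)\,\Big|\,h_t,a_t\Big].$$

The sum telescopes to $-\Phi_t$. If $N$ is finite this uses $\Phi_N=0$. If $N$ is infinite, summability gives $\gamma^n\Phi_n\to0$ almost surely. Since $\Phi_t$ is determined by $h_t$, all policies are ranked in the same way in $M$ and $M'$ at every history. ∎

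For a future-agnostic $F$, the choices $p_t=1$ and $\Phi_t=\sum_{n<t}\gamma^{n-t}F_n$ for $t<N$ turn Equation 2 into Equation 1. Thus Theorem 1 contains the PBIM theorem. The choice $\Phi\equiv0$ is available for every $F$, and gives

$$F'_t=\begin{cases}F_t&\text{with probability }1-p_t,\\[2pt] -\dfrac{1-p_t}{p_t}\,F_t&\text{with probability }p_t.\end{cases} \tag{3}$$

No debt is carried between steps, so no interest accrues. We next show that no more elaborate conversion does better.

### 3.2 The Exact Cost of Converting a Reward

From now on $|F_t|\le1$. Fix a horizon $N=kL$, where $k$ and $L$ are positive integers. A conversion has *budget* $k$ if, on every trajectory, its expected number of edits is at most $k$. It has *size* $B$ if every repayment is at most $B$ in absolute value.

For the lower bounds, a conversion is any assignment of a joint law for $(F'_0,\dots,F'_{N-1})$ to each complete trajectory. It may look ahead, and it may be tailored to $T$, $R$ and $F$. In particular, it may use exact value functions. It is *deterministic* if these laws are point masses.

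We use *tree environments*. In these, the state is the list of actions taken so far, each nonterminal state offers at least two actions, and $R\equiv0$.

**Lemma 1.** *Suppose a conversion preserves optimality in a tree environment, and let $\mu_t(\tau)=\mathbb E[F'_t\mid\tau]$ for each trajectory $\tau$. Then $\mu_t=\gamma\Phi_{t+1}-\Phi_t$, where $\Phi_N=0$ and $\Phi_t$ depends only on $a_0,\dots,a_{t-1}$.*

*Proof.* Let $Y_t(\tau)=\sum_{n\ge t}\gamma^{n-t}\mu_n(\tau)$. Suppose $\tau$ and $\tau'$ first differ at step $t$. They then enter disjoint subtrees, so one deterministic policy can follow $\tau$ in the first subtree and $\tau'$ in the second. Every policy is optimal in $M$, and hence in $M'$, so either action at the branching state maximizes this policy's Q-function. Thus $Y_t(\tau)=Y_t(\tau')$.

If $\tau$ and $\tau'$ agree through step $t$, compare both with a trajectory that first differs from them at step $t$. It follows that $Y_t$ depends only on the first $t$ actions. Take $\Phi_t=-Y_t$. ∎

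**Theorem 2 (Optimal Repayment Size).** *Consider the least $B$ such that every environment of horizon $N=kL$ and every IM with $|F_t|\le1$ admit an optimality-preserving conversion of budget $k$ and size $B$.*

*(a) For randomized conversions, $B=L-1$, whether or not $F$ is required to be future-agnostic. SRIM attains this with at most $k$ edits on every run.*

*(b) For deterministic conversions of future-agnostic rewards, $B=\sum_{j=1}^{L-1}\gamma^{-j}$.*

*(c) For deterministic conversions of arbitrary rewards, no $B$ suffices if $k<N$.*

*Proof.* **Upper bounds.** For (a), draw $r$ uniformly from $\{0,\dots,L-1\}$ after the episode, and set $\xi_t=1$ exactly when $t\equiv r\pmod L$. Assumption 1 holds with $p_t=1/L$ and with $\mathcal G_t$ generated by $h_N$ and $F_0,\dots,F_{N-1}$. Equation 3 then makes at most $k$ edits, each of size at most $L-1$.

For (b), apply Equation 1 separately to each block of $L$ steps. This is Equation 2 with $p_t=1$ and $\Phi_t=\sum_{n=L\lfloor t/L\rfloor}^{t-1}\gamma^{n-t}F_n$.

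**Lower bound in (a).** Take the tree with actions $\pm1$ and the future-agnostic reward $F_t=a_t$. Given a conversion, let $\Phi$ be as in Lemma 1. Build a trajectory by choosing $a_t=1$ if $\Phi_t\ge0$, and $a_t=-1$ otherwise. Along it,

$$a_t\mu_t=\gamma a_t\Phi_{t+1}-|\Phi_t|\le\gamma|\Phi_{t+1}|-|\Phi_t|.$$

Let $q_t$ be the probability that step $t$ of this trajectory is edited. We have $a_tF'_t=1$ without an edit and $a_tF'_t\ge-B$ with one. Hence

$$1-(B+1)q_t\le\gamma|\Phi_{t+1}|-|\Phi_t|. \tag{4}$$

Summing over $t$, with $\gamma\le1$ and $\Phi_N=0$, gives $N-(B+1)k\le0$. So $B\ge L-1$.

**Lower bound in (b).** Use the same trajectory, where now $q_t\in\{0,1\}$. Number the steps backwards by $e=N-1-t$. Let the edits occur at $e_1<\dots<e_{k'}$, with $k'\le k$. Multiply Equation 4 by $\gamma^t$ and sum over the last $\ell$ steps. The right side telescopes to $-\gamma^{N-\ell}|\Phi_{N-\ell}|\le0$, so

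$$\sum_{e=0}^{\ell-1}\gamma^{-e}\le(B+1)\sum_{i:\,e_i<\ell}\gamma^{-e_i}. \tag{5}$$

Taking $\ell=1$ shows that $k'\ge1$ and $e_1=0$. Put $e_{k'+1}=N$, and let $j\ge1$ be the least index with $e_{j+1}\ge jL$. It exists because $k'$ qualifies. By minimality, $e_i\le(i-1)L$ for all $i\le j$. Equation 5 with $\ell=jL$ now gives

$$\Big(\sum_{i=1}^{j}\gamma^{-(i-1)L}\Big)\sum_{e=0}^{L-1}\gamma^{-e}\le(B+1)\sum_{i=1}^{j}\gamma^{-(i-1)L}.$$

Thus $B\ge\sum_{e=1}^{L-1}\gamma^{-e}$.

**Part (c).** Take a tree whose actions are $N+1$ distinct numbers in $[0,1]$, and let $F_t=a_{N-1}$ for every $t$. Fix $a_0,\dots,a_{N-2}$. By Lemma 1, none of the $N$ outputs $F'_t=\mu_t$ depends on $a_{N-1}$. Some value of $a_{N-1}$ differs from all of them. On that trajectory every step is edited. ∎

With $k=1$, part (b) shows that PBIM is the best deterministic conversion for its budget. Randomization is therefore necessary to improve on it. For the values $N=640$ and $\gamma=0.99$ used in [1], the worst-case size falls from about $6.1\times10^4$ to $639$.

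The lower bound in (a) does not rely on ties if the conversion does not look ahead. Give the tree the reward $R_t=-\varepsilon a_t$, so that always playing $-1$ is uniquely optimal, and put $\Phi_t=-V^*_{M',t}$. The Bellman equation gives $\mu_t-\varepsilon a_t\le\gamma\Phi_{t+1}-\Phi_t$, with equality when $a_t=-1$. Equation 4 then holds with $\varepsilon$ added on the right, and $B\ge(1-\varepsilon)L-1$.

The mean of Equation 3 carries no information about $F$. This too is forced. Suppose a conversion sees only the sequence $(F_t)$ and preserves optimality for all future-dependent rewards. Let the last action in a tree select between any two input sequences. By Lemma 1, the two output sequences have the same means. Such a conversion can pass on the IM only through its realized values.

### 3.3 Converting Rewards for a Tabular Learner

Preserving optimal policies does not ensure that a learner finds them, as Section 4.1 shows for PBIM. We now choose $p_t$ so as to control the learner directly.

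Consider Q-learning on a finite set of pairs $x=(s,a)$, with bounded $R$. Either $\gamma<1$ and we put $H=1/(1-\gamma)$, or the state includes a time index in $\{0,\dots,N-1\}$ and we put $H=N$. The $n$-th update of $x$ is

$$Q'(x)\leftarrow(1-\alpha_n)Q'(x)+\alpha_n\big(R+F'+\gamma\max_{a'}Q'(s',a')\big),$$

where $\alpha_n\in(0,1]$ is a fixed sequence and terminal values are zero. Updates are made in order, either immediately or at the end of the episode. Actions may depend arbitrarily on the past.

Let $Q$ be the *reference table* obtained from the same initialization and transitions with $F'$ omitted. Write $F_{(n)}$ and $F'_{(n)}$ for the rewards at the $n$-th update of $x$. The conversion stores one number for each pair:

$$W_0=0,\qquad W_n=(1-\alpha_n)W_{n-1}+\alpha_nF'_{(n)}.$$

A *tolerance* is a positive nonincreasing sequence $(\eta_n)_{n\ge0}$ with $\eta_n\ge(1-\alpha_n/4)\eta_{n-1}$. We write $\eta_\infty$ for its limit.

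**Lemma 2.** *If $|W_n|\le\eta_n$ for all pairs and all $n$, then $\|Q'-Q\|_\infty\le H\eta_0$ at all times. If also $\sum_n\alpha_n=\infty$ and every pair is updated infinitely often, then $\limsup\|Q'-Q\|_\infty\le H\eta_\infty$.*

*Proof.* Let $Z=Q'-Q-W$, which is initially zero. An update of $x$ replaces $Z(x)$ by $(1-\alpha_n)Z(x)+\alpha_n\gamma\zeta$, where

$$|\zeta|\le\max_{a'}\big(|Z(s',a')|+|W(s',a')|\big).$$

If $\gamma<1$, induction gives $\|Z\|_\infty\le\gamma\eta_0/(1-\gamma)$, which proves the first claim. If $\sum\alpha_n=\infty$, the weight of any finite number of early updates tends to zero. Hence $\bar z=\limsup\|Z\|_\infty$ satisfies $\bar z\le\gamma(\bar z+\eta_\infty)$, which proves the second.

In the time-indexed case, $Z$ vanishes on the last layer. The same two arguments, applied backwards over the layers, bound $|Q'-Q|$ on layer $t$ by $(N-t)\eta_0$ at all times and by $(N-t)\eta_\infty$ in the limit. ∎

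It remains to keep $W_n$ within tolerance. We cannot simply reset it when it grows large, since this would give $F'$ an action-dependent mean. Instead we make repayments smaller and more frequent as $|W_n|$ approaches $\eta_n$. At the $n$-th update of a pair, compute

$$y=\frac{(1-\alpha_n)W_{n-1}}{\eta_n},\qquad u=\frac{\alpha_nF_{(n)}}{\eta_n},\qquad m_n=1+\frac1{\eta_n},\qquad J=\frac{1-y^2}{8m_n}.$$

Fix a floor $p_{\min}\in[0,1]$. *Adaptive SRIM* applies Equation 3 with a fresh coin and

$$p=\begin{cases}\max\Big\{p_{\min},\ \dfrac{|u|}{|u|+J}\Big\}&\text{if }|u|\le J,\\[6pt] 1&\text{otherwise.}\end{cases} \tag{6}$$

**Theorem 3 (Adaptive SRIM Controls Q-Learning).** *Let $F$ be any IM with $|F_t|\le1$. It may depend on future actions in the episode and adapt to all earlier coins. Adaptive SRIM has the following properties.*

*(a) In every episode, $Q^\pi_{M',t}=Q^\pi_{M,t}$ for all $\pi$ and $t$. If $p_{\min}>0$, repayments have size at most $1/p_{\min}-1$.*

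*(b) On every run, $|W_n|<\eta_n$ for all pairs and all $n$, so the conclusions of Lemma 2 apply.*

*(c) The expected number of edits among the first $n$ updates of a pair is at most*

$$\mathbb E\sum_{i\le n}\Big[p_{\min}+16\,\alpha_i\,|F_{(i)}|\Big(\frac1{\eta_i}+\frac1{\eta_i^2}\Big)\Big], \tag{7}$$

*where the sum is over the updates that occur.*

*Proof.* Fix a pair, put $w_n=W_n/\eta_n$, and assume inductively that $|w_{n-1}|<1$. Write $\alpha=\alpha_n$, $m=m_n$ and $\theta=1-\alpha/4$. Since $1-\alpha\le\theta^4$ and $\eta_n\ge\theta\eta_{n-1}$,

$$|y|\le\theta^3|w_{n-1}|,\qquad \theta m\le m_{n-1}. \tag{8}$$

In particular, $D=1-y^2$ and $J$ are positive, so Equation 6 is well defined.

Condition on everything known just before the coin is tossed, and write $w_n=y+z$. If $u=0$ or $p=1$, then $z=0$. Otherwise $|u|\le J$, and $z$ equals $u$ with probability $1-p$ and $-u(1-p)/p$ with probability $p$. In that case $\mathbb Ez^2=u^2(1-p)/p$, and Equation 6 gives $|u|(1-p)/p\le J$. So in all cases

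$$\mathbb Ez=0,\qquad |z|\le J,\qquad \mathbb Ez^2\le|u|J,\qquad p\le p_{\min}+|u|/J. \tag{9}$$

As $J\le D/8\le(1-|y|)/4$, we obtain $|w_n|<1$. This proves (b). Part (a) follows from Theorem 1 and Equation 3.

For (c), let $\psi(r)=-\ln(1-r)$ and $\Psi(v)=\psi(v^2)$. For $v$ between $y$ and $w_n$, we have $1-v^2\ge D-2J\ge3D/4$, and hence

$$\Psi''(v)=\frac{2(1+v^2)}{(1-v^2)^2}\le\frac8{D^2}.$$

Taylor's theorem and Equation 9 give

$$\mathbb E\Psi(w_n)\le\Psi(y)+\frac{4|u|J}{D^2}=\Psi(y)+\frac{|u|}{2mD}.$$

Using $|u|/J=8m|u|/D$, then $1/D=1+y^2/D$ and $|u|\le\alpha m$, we find

$$\begin{aligned}\frac{|u|}{J}+16m^2\,\mathbb E\Psi(w_n)&\le16m^2\Psi(y)+\frac{16m|u|}{D}\\ &\le16m^2\Big(\Psi(y)+\frac{\alpha y^2}{D}\Big)+16m|u|.\end{aligned}$$

Since $(1+\alpha)\theta^4\le(1+\alpha)e^{-\alpha}\le1$, Equation 8 gives $(1+\alpha)y^2\le\theta^2w_{n-1}^2$. The function $\psi$ is convex and increasing, with $\psi(0)=0$ and $\psi'(y^2)=1/D$. Therefore

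$$\Psi(y)+\frac{\alpha y^2}{D}\le\psi\big((1+\alpha)y^2\big)\le\psi(\theta^2w_{n-1}^2)\le\theta^2\Psi(w_{n-1}).$$

Combining the last two displays with $\theta m\le m_{n-1}$ yields

$$\frac{|u|}{J}+16m_n^2\,\mathbb E\Psi(w_n)\le16m_{n-1}^2\Psi(w_{n-1})+16m_n|u|. \tag{10}$$

If the pair is updated fewer than $n$ times, append fictitious updates with $F_{(i)}=0$. These satisfy Equation 10 with $u=0$. Now take expectations and sum over the updates. The $\Psi$ terms telescope, with $\Psi(w_0)=0$ and $\Psi\ge0$, so $\mathbb E\sum|u|/J\le16\,\mathbb E\sum m_i|u|$. The bound on $p$ in Equation 9 gives Equation 7. ∎

We combine this with the standard convergence theorem [15, Theorem 4]. Consider a finite MDP with bounded rewards that is either discounted or terminates under every policy. If every pair is updated infinitely often, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then Q-learning converges to $Q^*_M$ almost surely. This applies to the reference table $Q$.

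**Corollary 1 (Convergence With Few Edits).** *Under these conditions, adaptive SRIM with $\eta_n\to0$ gives $Q'\to Q^*_M$ almost surely, for every bounded IM. Suppose further that $\alpha_n=1/n$ and $p_{\min}=0$, and let $g\ge1$ be any nondecreasing function tending to infinity. Then such a tolerance can be chosen so that the first $n$ updates of each pair contain at most $32g(n)(1+\ln n)$ edits in expectation.*

*Proof.* Theorem 3(b) gives $Q'-Q\to0$. For the second claim, put $\eta_0=1$ and

$$\eta_n=\max\Big\{g(n)^{-1/2},\ \big(1-\tfrac1{4n}\big)\eta_{n-1}\Big\}.$$

This is a tolerance, and it tends to zero because $\prod_n(1-\frac1{4n})=0$. For $i\le n$ we have $1/\eta_i+1/\eta_i^2\le2g(n)$. Now apply Equation 7. ∎

Over $K$ episodes of length $N$, the expected number of edits can thus be almost logarithmic in $K$, where PBIM makes up to $K$. Rare repayments must be large, by Theorem 2. Taking $p_{\min}=1/N$ with a slowly growing $g$ instead gives size $N-1$, exact preservation of optimality and convergence together, with $K+o(K)$ expected edits.

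Both Equation 7 and the logarithmic rate are sharp.

**Theorem 4 (Optimal Number of Edits).** *Consider one-step episodes with $R=0$ and $F=a$, where $a$ is drawn uniformly from $\{\pm1\}$.*

*(a) Let the step size be a constant $\alpha$. Suppose a conversion preserves optimality in each episode given the past, and keeps $\|Q'-Q\|_\infty\le\eta$ almost surely. Then in $K\ge1/\alpha$ episodes its expected number of edits is at least*

$$\frac K{68}\min\Big\{1,\ \alpha\Big(\frac1\eta+\frac1{\eta^2}\Big)\Big\}.$$

*(b) Let $\alpha_n=1/n$, and let $E_n$ count the edits among the first $n$ updates of action $+1$. For any conversion, $E_n/\ln n\to\infty$ on every run on which this action is taken infinitely often and $Q'-Q\to0$.*

*Proof.* In this environment $Q'-Q=W$.

**Part (a).** Condition on the past before episode $j$, including the earlier converted rewards. Let $q_j$ be the conditional probability of an edit. Both actions remain optimal, so $c=\mathbb E[F'\mid a]$ does not depend on $a$. Choose an action $a^*$ with $|c-a^*|\ge1$. Its edit probability $q^*$ is at most $2q_j$.

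The tolerance forces $\alpha|F'|\le2\eta$. Hence $1\le|c-a^*|\le q^*(1+2\eta/\alpha)$, and

$$q_j\ge\tfrac16\min\{1,\alpha/\eta\}. \tag{11}$$

Given $a^*$, the variable $F'-a^*$ vanishes with probability $1-q^*$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}(F'\mid a^*)\ge(c-a^*)^2\Big(\frac1{q^*}-1\Big)\ge\frac1{2q_j}-1.$$

Let $\Delta_j=W(+1)-W(-1)$ after episode $j$, so that $\Delta_j=\Delta_{j-1}+\alpha a(F'-W(a))$. Its conditional mean is $(1-\alpha/2)\Delta_{j-1}$. Its conditional variance is at least $\frac{\alpha^2}{2}\operatorname{Var}(F'\mid a^*)$. Therefore

$$\mathbb E\Delta_j^2\ge(1-\alpha)\,\mathbb E\Delta_{j-1}^2+\alpha^2\Big(\mathbb E\frac1{4q_j}-\frac12\Big).$$

Sum over $j\le K$, using $|\Delta_j|\le2\eta$ and $1+\alpha K\le2\alpha K$. This gives $\sum_j\mathbb E[1/q_j]\le K(2+32\eta^2/\alpha)$. By Jensen's inequality,

$$\sum_j\mathbb Eq_j\ge\frac K{2+32\eta^2/\alpha}\ge\frac K{34}\min\{1,\alpha/\eta^2\}.$$

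The larger of this bound and the one from Equation 11 gives the claim.

**Part (b).** Fix $\delta\in(0,1/2)$. For large $n$, both $|W_n|$ and $\alpha_n$ are at most $\delta$. An unedited update then raises $W$ by $\alpha_n(1-W_{n-1})\ge\alpha_n/2$. So the step sizes in any stretch of unedited updates sum to at most $4\delta$. Consequently $\sum_{i\le n}1/i\le C_\delta+5\delta(E_n+1)$, for some $C_\delta$ independent of $n$. Since $\delta$ is arbitrary, $E_n/\ln n\to\infty$. ∎

## 4 Analytical Demonstration

We work through two examples. The first shows that PBIM lacks the guarantee of Corollary 1. The second shows that SRIM can retain the exploration benefit of an IM.

### 4.1 A Corridor With a Distraction

The states $s_0,\dots,s_N$ lie on a line, with $N\ge2$. At $s_0$ the agent may *walk* or *watch*, and both actions lead to $s_1$. Each later nonterminal state has one action. Walking earns extrinsic reward $1/2$, and watching earns intrinsic reward $1$. All other rewards are zero, so walking is uniquely optimal.

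Run Q-learning with uniformly random actions and $\alpha_n=1/n$. PBIM pays $1$ for watching and charges $\gamma^{1-N}$ at the last step. The episodes are independent and identically distributed, and each table entry is a running average of its targets. By the strong law and backward induction, the entry at $s_1$ converges almost surely to some $v$. Hence

$$Q'(s_0,\text{watch})\to1+\gamma v,\qquad Q'(s_0,\text{walk})\to\tfrac12+\gamma v .$$

The limiting greedy policy watches. The same argument applies to GRM with any positive delay. Under adaptive SRIM, Corollary 1 shows that the limiting greedy policy walks.

#### 4.1.1 Discussion

This does not contradict [1] or [2], whose Q-functions condition on the history. The table does not record who owes the debt, so it charges the repayment to both actions equally. Equation 3 always charges the pair that earned the reward.

### 4.2 Count-Based Bonuses and a Noisy TV

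Suppose $1/n\le\alpha_n\le b/n$ for some constant $b$. Take $p_{\min}=0$ and $\eta_n=C(n+1)^{-1/8}$ with $C\ge1$. This is a tolerance, because $(1+1/n)^{-1/8}\ge1-1/(8n)$.

Let $X$ be a set of pairs whose bonuses always satisfy $|F_{(n)}|\le n^{-1/2}$. The other pairs may have arbitrary bounded bonuses, such as the undecaying prediction error at a noisy TV. The conversion is not told which pairs are in $X$. By Equation 7, the expected number of edits on $X$ over an infinite training run is at most

$$\frac{32b|X|}{C}\sum_{n\ge1}n^{-3/2}(n+1)^{1/4}\le\frac{200\,b|X|}{C},$$

where we used $n+1\le2n$ and $\sum_n n^{-5/4}\le5$. Given $\delta\in(0,1)$, set $C=200b|S||A|/\delta$. Then, with probability at least $1-\delta$, no reward on $X$ is ever edited. Under the visitation condition of Corollary 1, the influence of the remaining bonuses still vanishes.

#### 4.2.1 Discussion

If $X$ contains every pair, then with probability $1-\delta$ the entire run coincides with the run on the raw IM. Any high-probability exploration guarantee for the raw bonus therefore carries over, with its failure probability increased by $\delta$. This argument uses only the step sizes and the bonuses. After rescaling the bonus, it covers the $\tilde O(\sqrt K)$ regret bound of Jin et al. [20] for Q-learning with Hoeffding bonuses, which uses $\alpha_n=(N+1)/(N+n)$.

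The constant $C$ sets a trade-off. A larger value protects useful bonuses with higher probability, but it also lets harmful ones act for longer.

## 5 Conclusion

Randomized repayment removes the future-agnostic assumption from the PBIM theorem without using value functions. At the same number of edits, it reduces the repayment from exponential to linear in the horizon. The resulting size is exactly optimal, and neither improvement is possible deterministically. An adaptive schedule extends the guarantee to tabular Q-learning with a number of edits that is optimal in the sense of Theorem 4.

SRIM preserves expected returns, whereas PBIM cancels the intrinsic return on each trajectory. Our results therefore do not cover risk-sensitive objectives. The guarantees for learners are tabular, and we report no experiments. Extending Theorem 3 to function approximation, where a repayment at one state affects the values of others, remains open.

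## References

[1] G. C. Forbes, N. Gupta, L. Villalobos-Arias, C. M. Potts, A. Jhala, D. L. Roberts. Potential-based reward shaping for intrinsic motivation. AAMAS, 2024. arXiv:2402.07411.

[2] G. C. Forbes, L. Villalobos-Arias, J. Wang, A. Jhala, D. L. Roberts. Potential-based intrinsic motivation: Preserving optimality with complex, non-Markovian shaping rewards. arXiv:2410.12197, 2024.

[3] G. C. Forbes, J. Wang, L. Villalobos-Arias, A. Jhala, D. L. Roberts. Action-dependent optimality-preserving reward shaping. ICML, 2025. arXiv:2505.12611.

[4] A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[5] S. Devlin, D. Kudenko. Dynamic potential-based reward shaping. AAMAS, 2012.

[6] M. Grześ. Reward shaping in episodic reinforcement learning. AAMAS, 2017.

[7] P. Behboudian, Y. Satsangi, M. E. Taylor, A. Harutyunyan, M. Bowling. Policy invariant explicit shaping. *Neural Computing and Applications*, 2022.

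[8] A. Lidayan, M. Dennis, S. Russell. BAMDP shaping: A unified framework for intrinsic motivation and reward shaping. ICLR, 2025.

[9] E. Jenner, H. van Hoof, A. Gleave. Calculus on MDPs: Potential shaping as a gradient. arXiv:2208.09570, 2022.

[10] F. Bahrpeyma. A unified framework for dynamic reward shaping in reinforcement learning. arXiv:2608.08158, 2026.

[11] J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. ICML, 2023.

[12] D. B. Brown, J. E. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[13] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[14] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[15] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.

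[16] M. Bellemare et al. Unifying count-based exploration and intrinsic motivation. NeurIPS, 2016.

[17] D. Pathak, P. Agrawal, A. A. Efros, T. Darrell. Curiosity-driven exploration by self-supervised prediction. ICML, 2017.

[18] Y. Burda et al. Large-scale study of curiosity-driven learning. ICLR, 2019.

[19] S. Mohamed, D. J. Rezende. Variational information maximisation for intrinsically motivated reinforcement learning. NeurIPS, 2015.

[20] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
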